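\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}
\title{Self-organizing maps without annealing:\\ error bounds in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Parameter-Less Self-Organizing Map (PLSOM) of Berglund and Sitte replaces annealing schedules by feedback from the fitting error. This works only if the error really becomes small. We prove that it does, in every input dimension and from every initial state, for two variants of the algorithm. One has exactly the expected update of the PLSOM with zero minimum neighbourhood size. The other admits any neighbourhood function and departs from the PLSOM only below two arbitrarily small tolerances. The time-averaged error is at most a negative power of the number of nodes plus a negative power of the number of inputs. The input density, assumed log-Lipschitz on a convex domain, may change at every step. For ordered chains with scalar inputs and zero minimum neighbourhood size we treat the unmodified PLSOM, and obtain a long-run error of optimal order.
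\end{abstract}

\section{Introduction}

The Self-Organizing Map (SOM) \cite{kohonen} represents a stream of inputs by the weights of nodes on a lattice. Each input attracts the nearest weight and the weights of that node's lattice neighbours. The strength and range of the attraction are usually reduced on a fixed timetable, after which the map hardly learns. Berglund and Sitte \cite{bs} proposed to tie both to the current error. Their PLSOM is meant to calm down when it fits the data and to resume learning when the data change, and their simulations show it doing so.

The proposal contains a circularity. The updates become small only if the error does, and annealing the updates was the usual means of making the error small. A map might instead stay agitated for ever, with a few nodes chasing the inputs and dragging each other about while the rest remain unused. Adding nodes would then achieve nothing. We ask when this can be excluded, and how long a map needs to recover from an arbitrary state.

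\subsection{Previous works}
The classical ordering and convergence theorems for the SOM concern chains with scalar inputs \cite{cf,bfp}. The survey \cite{cfp} describes the partial results in higher dimensions. One obstacle is that the SOM with continuous inputs is not a gradient method \cite{eos}. The theoretical part of \cite{bs} shows that ordered chains stay ordered and gives a computer-assisted ordering argument for three nodes. It does not bound the error.

The closest earlier work concerns maps without neighbours. For a constant learning rate and a fixed number of nodes, Bouton and Pag\`es \cite{bp} prove uniform ergodicity under a convexity assumption and study the invariant law. Anagnostopoulos et al.\ \cite{server} analyse the case of learning rate one on the circle. For decreasing rates, Dasgupta, Mahajan and So \cite{dms} prove convergence to stationary points of the distortion. Neither ergodicity nor stationarity implies a small error. The best placement of $N$ weights in dimension $d$ has error of order $N^{-1/d}$ \cite{zador}, but for $d\ge2$ there are stationary placements whose error does not decrease to zero. We know of no published theorem giving a vanishing error, from all initial states, for an unannealed multidimensional map with neighbours.

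Several of our tools are borrowed. Stochastic rounding is familiar from low-precision learning \cite{gupta}, and acting with probability proportional to a distance is the idea of Meyerson's facility location algorithm \cite{meyerson}. The proof uses a regularised Riesz energy \cite{bhs}, a radial integration by parts of Pohozaev type \cite{pohozaev}, and a steep exponential factor as in Hopf's barrier \cite{gt}.

\subsection{Overview}
Section \ref{algorithm} defines the algorithms and Section \ref{performance} states the bounds. Section \ref{analysis} shows what can go wrong and explains the mechanism of the proof. Sections \ref{applications} and \ref{discussion} give consequences and discuss what remains open, and Section \ref{conclusion} concludes. The two theorems are proved in the appendices.

\section{Algorithm}\label{algorithm}

\subsection{The SOM and the PLSOM}
Let $\Omega\subset\mathbb R^d$ be compact and convex, with volume $|\Omega|>0$, scaled to have diameter at most $1$. There are $N$ nodes, identified with distinct points of $\mathbb Z^\kappa$, and node $i$ has weight $w_i(t)\in\Omega$. For an input $x(t)\in\Omega$ put
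\[
D_t(x)=\min_i|x-w_i(t)|,\qquad q(t)=D_t(x(t)).
\]
We call $q(t)$ the error. The winner $c$ is a node attaining it, with ties broken by any rule. Updates have the form
\[
w_i(t+1)=w_i(t)+\alpha_i(t)\,[x(t)-w_i(t)],\qquad 0\le\alpha_i(t)\le1 .
\]
The SOM uses $\alpha_i=\alpha(t)h_{c,i}$, where $h_{c,i}=\exp(-|i-c|^2/\Theta^2)$, and prescribes $\alpha$ and $\Theta$ as functions of time. The PLSOM uses
\[
r(t)=\max\{r(t-1),q(t)\},\qquad \epsilon(t)=\frac{q(t)}{r(t)},\qquad \alpha_i=\epsilon\,h_{c,i},
\]
with a width $\Theta(\epsilon)$ that increases from $\theta_{\min}$ to $\beta$. We start from a value $r(-1)=r_0\in(0,1]$, which may be the error of a preliminary input or a value left by earlier training. Thus
\begin{equation}\label{eps}
q\le\epsilon\le q/r_0,\qquad\text{and}\qquad \Theta\le 2\beta q/r_0\quad\text{if }\theta_{\min}=0 .
\end{equation}
The last inequality holds for each of the three formulas for $\Theta$ in \cite{bs}.

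\subsection{The variants}
Fix $a,\delta\in(0,1]$. After each input draw an independent number $U$, uniform on $(0,1)$. The winner follows one of two rules.
\begin{description}
\item[W1 (rounding).] If $\epsilon\ge a$, use $\alpha_c=\epsilon$. Otherwise use $\alpha_c=a$ when $U<\epsilon/a$, and $\alpha_c=0$ when not. The mean of $\alpha_c$ is $\epsilon$.
\item[W2 (residual rate).] Use the constant rate $\alpha_c=a$ throughout, or use $\alpha_c=\max(\epsilon,a)$ throughout.
\end{description}
We set $\sigma=1$ for W1 and $\sigma=0$ for W2. The other nodes also follow one of two rules.
\begin{description}
\item[N1 (guard).] After the winner, visit the other nodes in any order. Each makes its usual update, unless this would place it at distance less than $\delta$ from the current weight of another node. In that case it stays where it is.
\item[N2 (rounding).] Assume $\theta_{\min}=0$. Node $i\ne c$ uses $\alpha_i=1$ when $U<\epsilon h_{c,i}$, and $\alpha_i=0$ when not.
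\end{description}
Under N1 we use nothing about the proposed updates except that they end in $\Omega$. The lattice and neighbourhood function are then arbitrary, and may depend on $N$ and on time.

The \emph{unbiased PLSOM} combines W1 and N2. For every state and input, each node has the same expected update as in the PLSOM. With $a=1$ it has no new parameter: all nodes with $\epsilon h_{c,i}>U$ are moved to the input. The \emph{guarded PLSOM} combines W1 and N1. It reproduces the PLSOM exactly until $\epsilon<a$ or the guard intervenes. The \emph{guarded SOM} combines a constant rate with N1.

\section{Performance}\label{performance}

Let $\F_t$ be the history before input $t$. We assume that, given $\F_t$, the input has a density $p_t$ on $\Omega$ satisfying
\begin{equation}\label{lip}
|\ln p_t(x)-\ln p_t(x')|\le L|x-x'| .
\end{equation}
This includes the uniform and truncated normal inputs of \cite{bs}. Successive densities need not be related, and may be chosen by an opponent who sees the weights. We measure performance by
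\[
\Err_T=\Big(\frac1T\sum_{t=0}^{T-1}\E\,q(t)^2\Big)^{1/2}.
\]

\head{Theorem 1:} \emph{Combine W1 or W2 with N1 or N2, and let $0<\lambda<a/2$. For all $N,T\ge1$ and all initial weights in $\Omega$,}
\begin{equation}\label{main1}
\Err_T\le C\Big(\frac1N+\frac NT\Big)^{\lambda/(d+\sigma)} .
\end{equation}
\emph{For the unbiased PLSOM and the guarded PLSOM we also have}
\begin{equation}\label{main2}
\Err_T\le C\Big(\frac1N+\frac1{T^{1/(d+2)}}\Big)^{\lambda/(d+1)} .
\end{equation}
\emph{In all cases, almost surely,}
\begin{equation}\label{main3}
\limsup_{T\to\infty}\Big(\frac1T\sum_{t<T}q(t)^2\Big)^{1/2}\le CN^{-\lambda/(d+\sigma)} .
\end{equation}
\emph{The constant $C$ depends only on $\Omega,L,r_0,a,\lambda$, and on $\delta$ under N1 or $\beta,\kappa$ under N2.}

\head{Theorem 2:} \emph{Let $d=1$, let the nodes be $1,\dots,N$, and suppose that $w_1(0)<\dots<w_N(0)$. The unmodified PLSOM with $\theta_{\min}=0$ and any $\beta$ satisfies}
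\[
\Err_T\le C\Big(\frac1N+\Big(\frac NT\Big)^{1/3}\Big),
\]
\emph{where $C$ depends only on $\Omega,L,r_0,\beta$.}
\medskip

The order $1/N$ is optimal, since the densities are uniformly bounded. By (\ref{eps}), the time average of $\E\,\epsilon(t)$ is at most $\Err_T/r_0$. In this sense the error-driven maps anneal themselves: their mean learning rate tends to zero as the map grows and training continues.

\subsection{Unused space}
For $z\in\Omega$ and $0<u\le1$, the set $z+u(\Omega-z)$ lies in $\Omega$ and within distance $u$ of $z$. Hence
\begin{equation}\label{cone}
|\{x\in\Omega:|x-z|\le u\}|\ge|\Omega|u^d .
\end{equation}
Also $e^{-L}\le|\Omega|p_t\le e^L$. Let $\Delta_t=\max_\Omega D_t$ be the radius of the largest hole. As $D_t$ is $1$-Lipschitz, $\E[q(t)^2\mid\F_t]\ge e^{-L}(\Delta_t/2)^{d+2}$. The time average of $\E\Delta_t^{d+2}$ is therefore $O(\Err_T^2)$, so the bounds control the worst-represented input as well.

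\subsection{Plasticity preservation}
Suppose that a map has been trained for any length of time on part of $\Omega$, and that the inputs then spread over all of $\Omega$. This is the plasticity experiment of \cite{bs}. Bound (\ref{main2}) applies from the moment of the change. Every sufficiently large map attains a prescribed average accuracy after a number of inputs polynomial in the inverse accuracy. That number depends on neither the size nor the age of the map.

An annealed SOM behaves differently. Suppose that all its weights start at distance at least $2u$ from some ball in $\Omega$, and that $\sum_{t<T}\sum_i\alpha_i(t)\le\Gamma$. At most $\Gamma/u$ nodes can come within $u$ of the ball. At least half of the ball then stays at distance at least a constant times $(1+\Gamma)^{-1/d}$ from every weight. For bounded $\Theta$, geometric annealing of $\alpha$ thus leaves an error bounded below independently of $N$ and $T$. Annealing like $1/t$ leaves an error at least of order $(\ln T)^{-1/d}$.

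\subsection{Memory}
Recovery disturbs few nodes. Under W1, the expected number of nodes moved by $T$ inputs is $O(T^{(d+1)/(d+2)})$, however large the map is. This holds for arbitrary inputs in $\Omega$, including inputs confined to a small part of it (Lemma 5).

\subsection{Drawbacks}
We do not prove a bound for the unmodified PLSOM when $d\ge2$. The exponents in Theorem 1 are smaller than the ideal exponent $1/d$, and the constants are too large for practical prediction. The theorem concerns fit and makes no claim about topological order. In particular, the guard suppresses neighbour updates wherever the weights are already much denser than $\delta$.

\section{Analysis}\label{analysis}

\subsection{Two examples}
The expected update alone cannot explain Theorem 1. Take uniform inputs on a cube, with $d\ge2$, and put all weights on a central axis parallel to an edge. By reflection symmetry the expected updates lie along that axis. The averaged dynamics never leave it, and their error is bounded below for all $N$. A proof has to use the fluctuations.

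Nor can the guard simply be deleted from N1.

\head{Proposition 1:} \emph{Consider a strictly ordered chain with uniform inputs on $[0,1]$. Let $\alpha_c=a$ and $\alpha_{c+1}=ah$, where $0<a,h<1$, and let all other rates be zero. Then $\liminf_{T}\Err_T\ge c_0h^2$ for every $N$, with an absolute constant $c_0>0$.}

\head{Proof:} No weight passes the input, and on either side of it nearer weights have at least as large a rate. So the order persists. Put $u_0=w_1$, $u_N=1-w_N$, and $u_i=(w_{i+1}-w_i)/2$ otherwise. Its own wins give node $i$ the expected displacement $a(u_i^2-u_{i-1}^2)/2$. For $i\ge2$, wins of node $i-1$ add at most $-ahu_{i-1}^2$.

Take any sequence of horizons along which the time averages of all $\E u_i^2$ converge, with limits $\mu_i$. The average displacements tend to zero, so $\mu_1=\mu_0$ and $\mu_i\ge(1+2h)\mu_{i-1}$ for $i\ge2$. Since $\sum u_i\ge1/2$, summing a geometric series gives $1/2\le\sum\sqrt{\mu_i}\le C\sqrt{\mu_N}/h$. Inputs to the right of $w_N$ contribute $u_N^2/2$ to the mean error, and the claim follows.\done

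\subsection{Explanation}
Fix the position $y$ of any node, and give each weight a potential that decreases with its distance from $y$. The winner may move towards $y$ or away from it. After averaging over the input, however, the radial motion is bounded below by a divergence plus a remainder. Convexity of $\Omega$ gives the divergence a favourable sign. Outside a small ball about $y$ the remainder is positive wherever there is error. Thus error anywhere in the domain pushes the map away from every one of its nodes, whatever the shapes of the Voronoi cells.

Neighbours may be dragged towards $y$. Under N1 or N2 they can only land near a hole, and that hole is already producing an outward push. A sufficiently steep potential makes the push outweigh the arrivals. Summing over $y$ gives an energy that decreases while the error is large. It does so even though the algorithm is not a gradient method.

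\section{Applications}\label{applications}

\subsection{Maps of lower dimension than their inputs}
Simulated chains wind through a planar region in a way that recalls a Peano curve \cite{kohonen}. Theorem 1 imposes no relation between $\kappa$ and $d$. For the guarded SOM with any constant rate and any neighbourhood, a sufficiently long chain therefore passes close to every point of $\Omega$ at most times.

\subsection{Maps without neighbours}
If only the winner moves, the guard is vacuous. Take independent inputs with a fixed density satisfying (\ref{lip}) and a constant rate $a$, as in \cite{bp}. Letting $T\to\infty$ in (\ref{main1}) shows that the invariant law has mean squared error $O(N^{-b})$ for every $b<a/d$. For $a=1$ this is the greedy server process, studied on the circle in \cite{server}. Its long-run cost per request on $\Omega$ is $O(N^{-b})$ for every $b<1/(2d)$.

\section{Discussion}\label{discussion}
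Both tolerances of the guarded PLSOM may vanish as the map grows. Take $\lambda=a/4$. All constants in Appendix \ref{appA} are then bounded by powers of $2/(a\delta)$, except for a factor $e^m$ in which $m$ has such a bound. The right side of (\ref{main3}) still tends to zero if $a=\delta=(\ln N)^{-b}$ for a sufficiently small $b>0$.

Setting the tolerances equal to zero needs a further idea. The margin in Lemma 2 is proportional to $a/2-\lambda$. This reflects a real degeneracy: when weights fill rays issuing from $y$, winners move at right angles to those rays, and only the square of the step carries them outwards. Without N1 or N2 we also lose control of neighbours that land in crowded places. Proposition 1 shows that an argument for that case must use the form of the neighbourhood function.

\section{Conclusion}\label{conclusion}
With rounded learning rates, or with rounding and a small guard, error feedback can replace annealing as a means of fitting the input. In every dimension the error and the mean learning rate become polynomially small, from any state and under changing input densities. The recovery time does not grow with the map. For ordered scalar chains with $\theta_{\min}=0$, the original algorithm attains the optimal order of long-run error.

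\appendix
\section{Proof of Theorem 1}\label{appA}

We first estimate the effect of one step on a potential centred at a node, treating the winner and the neighbours separately. We then count the nodes that ever move, and finally sum the potentials. Within one step we omit $t$ and mark new values by a prime.

Given the history and the input $x$, the winner's rate lies in $\{0\}\cup[a,1]$ and has mean $g(D(x))$. Here $g(v)$ is $\min(1,v/r(t-1))$, or $a$, or the maximum of these. In each case $g$ is Lipschitz, and for almost every $v\in[0,1]$,
\begin{equation}\label{gain}
av^\sigma\le g(v)\le v^\sigma/r_0,\qquad vg'(v)\le(\sigma+L_1v)g(v),\qquad L_1=\frac1{ar_0}.
\end{equation}
Define the positive numbers
\[
\gamma=(2+\sigma)\lambda,\qquad s=d+\sigma-\gamma,\qquad \eta=\tfrac12(2+\sigma)(a/2-\lambda).
\]
Let $0<\ell\le1$ and $m\ge(L+L_1)/\sqrt a$, both to be chosen later. The potential is
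\[
k(z)=\int_{|z|}^\infty(u+\ell)^{-s-1}e^{-mu}\,du .
\]
Write $k(z)=\Psi(|z|^2)$. Then
\[
\psi(b):=-\Psi'(b)=\frac{e^{-m\sqrt b}}{2\sqrt b\,(\sqrt b+\ell)^{s+1}}
\]
is positive and decreasing, so $\Psi$ is decreasing and convex. Directly from the definitions,
\begin{equation}\label{kbounds}
0\le k\le k(0)\le\frac{\ell^{-s}}s,\qquad k(z)\le\frac2m\psi(|z|^2)\quad(0<|z|\le1),
\end{equation}
\begin{equation}\label{Q}
Q(b):=-\frac{2b\psi'(b)}{\psi(b)}=s+2-\frac{(s+1)\ell}{\sqrt b+\ell}+m\sqrt b .
\end{equation}
In Lemmas 1 to 3, $y$ is the position of a node before the step. It is held fixed even if that node moves. Put $\rho=|x-y|$, so that $D(x)\le\rho$, and
\[
A(y)=\int_\Omega D(x)^{2+\sigma}\psi(\rho^2)\,dx .
\]

\head{Lemma 1:} \emph{Let $B=\rho^2-(1-a)D^2$. For almost every input $x$,}
\[
k(w_c-y)-k(w_c'-y)\ge\alpha_c\,\psi(B)\big[2D\,(x-y)\cdot\nabla D-(2-a)D^2\big].
\]
\head{Proof:} The case $\alpha_c=0$ is trivial, so let $\alpha=\alpha_c\in[a,1]$. Almost everywhere $D\nabla D=x-w_c$ and $B\ge a\rho^2>0$. With $b=|w_c-y|^2$,
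\[
|w_c'-y|^2=(1-\alpha)b+\alpha\rho^2-\alpha(1-\alpha)D^2\ge(1-\alpha)b+\alpha B .
\]
Since $\Psi$ is decreasing and convex,
\[
\Psi(b)-\Psi(|w_c'-y|^2)\ge\alpha\,[\Psi(b)-\Psi(B)]\ge\alpha\,\psi(B)(B-b).
\]
Substitute $b=\rho^2-2D\,(x-y)\cdot\nabla D+D^2$.\done

\head{Lemma 2:} \emph{There are constants $c_1,C_1>0$, independent of $\ell$, $m$, $N$ and the weights, such that}
\[
\E[\,k(w_c-y)-k(w_c'-y)\mid\F_t\,]\ge c_1A(y)-C_1\ell^\gamma .
\]
\head{Proof:} For $\rho>0$ and $0\le v\le\rho$ put $B(\rho,v)=\rho^2-(1-a)v^2$, which lies in $[a\rho^2,\rho^2]$. Define
\[
H(\rho,v)=\int_0^v2u\,g(u)\,\psi(B(\rho,u))\,du,\qquad V(x)=p(x)H(\rho,D(x))\,(x-y).
\]
For fixed $\ell$ and $m$ we have $\psi(b)=O(b^{-1/2})$ and $\psi'(b)=O(b^{-3/2})$. The partial derivatives $H_\rho,H_v$ are therefore bounded, as well as continuous, and $V$ is Lipschitz on $\Omega$. Since $\Omega$ is convex and contains $y$, the outward normal component of $V$ on the boundary is nonnegative. Thus $\int_\Omega\operatorname{div}V\ge0$. Almost everywhere,
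\[
\operatorname{div}V=p\,\big[(d+(x-y)\cdot\nabla\ln p)H+\rho H_\rho+H_v\,(x-y)\cdot\nabla D\big],
\]
with $H_v=2vg(v)\psi(B)$. Average Lemma 1 over $U$ and $x$, and use (\ref{lip}). The expectation in the statement is at least $\int_\Omega p\,I(\rho,D)\,dx$, where
\[
I(\rho,v)=-(d+L\rho)H-\rho H_\rho-(2-a)\,v^2g(v)\psi(B).
\]
We have $I(\rho,0)=0$. For almost every $v$, differentiation gives
\[
\frac{I_v}{H_v}=-d-L\rho+\frac{Q(B)}B\Big[\rho^2-\Big(1-\frac a2\Big)(1-a)v^2\Big]-(2-a)\Big(1+\frac{vg'(v)}{2g(v)}\Big).
\]
The square bracket is at least $B$. By (\ref{gain}), (\ref{Q}) and the lower bound on $m$,
\begin{align*}
\frac{I_v}{H_v}&\ge Q(B)-d-(2+\sigma)\Big(1-\frac a2\Big)-(L+L_1)\rho\\
&\ge2\eta-\frac{(s+1)\ell}{\sqrt a\,\rho+\ell}.
\end{align*}
Here we used $s+2-d=(2+\sigma)(1-\lambda)$. Put $\rho_0=(s+1)\ell/(\eta\sqrt a)$. Integrating in $v$ yields
\[
I\ge\eta H-(s+1)H\,\mathbf 1_{\{\rho<\rho_0\}} .
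\]
By (\ref{gain}) and the monotonicity of $\psi$,
\[
\frac a2\,v^{2+\sigma}\psi(\rho^2)\le H(\rho,v)\le\frac{\rho^{1+\sigma}\ell^{-s-1}}{r_0\sqrt a}.
\]
Recall that $e^{-L}\le|\Omega|p\le e^L$. The term $\eta H$ contributes at least $c_1A(y)$. The term supported on $\rho<\rho_0$ costs at most a constant times $\ell^{d+\sigma-s}=\ell^\gamma$.\done

We turn to the neighbours. Let $M$ be the set of nodes that move in the step, and let $n=|M|$. If $M$ contains a non-winner, let $\chi$ be the least distance between the new weight of a non-winner in $M$ and the weight of a node outside $M$, and put
\[
Z=(n/\chi)^{d+4}.
\]
We take $\chi=1$ if every node moves. If no non-winner moves, put $Z=0$. In all cases $n^2\le1+Z$.

\head{Lemma 3:} \emph{If $y$ is the weight of a node outside $M$, then}
\[
\sum_{j\in M\setminus\{c\}}k(w_j'-y)\le\frac{C_2Z}{m}A(y),\qquad C_2=\frac{2\cdot8^{d+3}}{|\Omega|}.
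\]
\head{Proof:} Let $z=w_j'$ for one such $j$. Then $|z-y|\ge\chi$, and at most $n$ of the old weights are at distance less than $\chi$ from $z$. Put $u=\chi/(2n+2)$. Consider the $n+1$ disjoint open balls of radius $u$ centred on the segment from $z$ to $y$, at distances $u,3u,\dots,(2n+1)u$ from $z$. All their points are at distance less than $\chi$ from $z$ and less than $|z-y|$ from $y$.

One of these balls contains no old weight. On the concentric ball of radius $u/2$ we have $D\ge u/2\ge\chi/(8n)$. Its centre is in $\Omega$, so (\ref{cone}) and (\ref{kbounds}) give
\[
A(y)\ge|\Omega|\Big(\frac{\chi}{8n}\Big)^{d+3}\frac m2\,k(z-y).
\]
There are at most $n\le n/\chi$ choices of $j$.\done

\head{Lemma 4:} \emph{Under N1 or N2 there is a constant $Z_0$, independent of $N$, such that $\E[Z\mid\F_t,x(t)]\le Z_0$.}

\head{Proof:} By comparison of volumes, a $\delta$-separated subset of $\Omega$ has at most $(3/\delta)^d$ points. Under N1 the new weights of the moving non-winners form such a set. Hence $n\le1+(3/\delta)^d$, and also $\chi\ge\delta$.

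Under N2 a non-winner $i$ moves only if $1\le|i-c|<R$, where $R=\Theta\sqrt{\ln(1/U)}$. In that event $n\le(3R)^\kappa$. The non-winners land at $x$, so $\chi\ge q$. By (\ref{eps}) and $q\le1$,
\[
n/\chi\le(6\beta/r_0)^\kappa\,(\ln(1/U))^{\kappa/2},
\]
and the right side has finite moments of every order.\done

\head{Lemma 5:} \emph{Let $S_T$ be the number of nodes that move during the first $T$ steps. Under W1 with N1 or N2, $\E S_T\le CT^{(d+1)/(d+2)}$. Assumption (\ref{lip}) is not needed.}

\head{Proof:} Fix $0<\zeta\le1$. Call the move of a node \emph{clean} if $n\le1/\zeta$ in that step and the node lands at distance at least $\zeta$ from every node outside $M$.

Two nodes whose last moves are clean and occur at different times end at least $\zeta$ apart. So there are at most $(3/\zeta)^d$ such times, and at most $3^d\zeta^{-d-1}$ nodes whose last move is clean.

It remains to count unclean moves. A step with $Z>0$ and $n/\chi>1/\zeta$ moves at most $n\le\zeta n^2/\chi\le\zeta Z$ nodes. In every other step $n\le1/\zeta$, and all moves of non-winners are clean. A moving winner lands at distance at least $q-(1-\alpha_c)q\ge aq$ from all old weights. In these steps its move can therefore be unclean only if $q<\zeta/a$. For such an input, W1 moves the winner with probability at most $\zeta/(a^2r_0)$. Consequently
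\[
\E S_T\le3^d\zeta^{-d-1}+T\zeta\Big(Z_0+\frac1{a^2r_0}\Big).
\]
Take $\zeta=T^{-1/(d+2)}$.\done

\head{Proof of Theorem 1:} Define
\begin{equation}\label{Phi}
\Phi=\frac1N\sum_{\{i,j\}}k(w_i-w_j),
\end{equation}
where the sum is over unordered pairs of distinct nodes. In one step,
\begin{align}\label{pairs}
N(\Phi-\Phi')\ge{}&\sum_i\big[k(w_c-w_i)-k(w_c'-w_i)\big]\nonumber\\
&-\sum_{i\notin M}\ \sum_{j\in M\setminus\{c\}}k(w_j'-w_i)-2n^2k(0).
\end{align}
Indeed, pairs within $M$ cost at most $n^2k(0)/2$, and including $i\in M$ in the first sum costs at most $nk(0)$. We have discarded the nonnegative old potentials of the moving non-winners.

Now fix $m=\max\{(L+L_1)/\sqrt a,\ 2C_2Z_0/c_1\}$. Lemmas 2, 3 and 4 give
\[
\E[\Phi-\Phi'\mid\F_t]\ge\frac{c_1}{2N}\sum_iA(w_i)-C_1\ell^\gamma-\frac{2(1+Z_0)k(0)}N .
\]
On $(0,1]$ we have $\psi\ge2^{-s-2}e^{-m}$. Thus, for some $c_2>0$ independent of $\ell$ and $N$,
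\begin{equation}\label{drift}
\E[\,\Phi-\Phi'-c_2\,q^{2+\sigma}\mid\F_t\,]\ge-C\big(\ell^\gamma+\ell^{-s}/N\big).
\end{equation}
At most $NS_T$ pairs change during $T$ steps, so $\Phi(0)-\Phi(T)\le k(0)S_T$. Summing (\ref{drift}) and using $s+\gamma=d+\sigma$, we obtain
\[
\frac1T\sum_{t<T}\E\,q(t)^{2+\sigma}\le C\ell^\gamma\Big[1+\ell^{-(d+\sigma)}\Big(\frac1N+\frac{\E S_T}T\Big)\Big].
\]
Choose $\ell=(1/N+\E S_T/T)^{1/(d+\sigma)}$. If $\ell\le1$, Jensen's inequality gives $\Err_T\le C\ell^\lambda$. If $\ell>1$, the same bound follows from $q\le1$. Now $S_T\le N$ proves (\ref{main1}), and Lemma 5 proves (\ref{main2}).

For (\ref{main3}), take $\ell=N^{-1/(d+\sigma)}$ in (\ref{drift}). For fixed $N$ both $\Phi$ and $q$ are bounded. The strong law for bounded martingale differences gives $\limsup_T T^{-1}\sum_{t<T}q(t)^{2+\sigma}\le C\ell^\gamma$ almost surely. Apply Jensen's inequality once more.\done

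\section{Proof of Theorem 2}\label{appB}

Use the energy (\ref{Phi}) with the potential $k(z)=e^{-m|z|}$, where $m>L$ will be chosen below. This energy is convex on the set $w_1\le\dots\le w_N$, which lets us compare the PLSOM with its rounded version.

Given a strictly ordered state $W$ and an input $x$, let $W^U$ be the state obtained by moving to $x$ all nodes with $\epsilon h_{c,i}>U$. Let $n$ be their number. If $n>0$ they form an interval of indices containing $c$. Since $w_i<x$ for $i<c$ and $w_i>x$ for $i>c$, the state $W^U$ is weakly ordered. It is strictly ordered when $n\le1$, which has positive probability. The next state of the unmodified PLSOM is $W'=\E_UW^U$. It is therefore strictly ordered, and
\begin{equation}\label{jensen}
\Phi(W')\le\E_U\Phi(W^U).
\end{equation}
As in (\ref{pairs}),
\begin{align}\label{pairs1}
N[\Phi(W)-\Phi(W^U)]\ge{}&\mathbf 1_{\{U<\epsilon\}}\sum_i\big[k(w_c-w_i)-k(x-w_i)\big]\nonumber\\
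&-(n-1)_+\sum_ik(x-w_i)-J .
\end{align}
Here $J=0$ if $n=0$, $J=1-e^{-mq}\le mq$ if $n=1$, and $J=2n^2$ if $n\ge2$. In the last case $n\le3\Theta\sqrt{\ln(1/U)}$. Using (\ref{eps}) and $e^{-u}\le1/u$, we find
\[
\E_UJ\le m\epsilon q+18\Theta^2\le Cq^2,\qquad
\E_U(n-1)_+\le\epsilon\sum_{j\ne0}e^{-j^2/\Theta^2}\le4\epsilon\Theta^2\le C_3q^3,
\]
where $C_3$ does not depend on $m$.

Fix a weight $y$. For an input $x>y$ the winner satisfies $w_c\ge y$. Convexity of $k$ on $[0,\infty)$ gives, almost everywhere,
\[
k(w_c-y)-k(x-y)\ge m\,k(x-y)(x-w_c)=m\,k(x-y)\,D\frac{dD}{dx}.
\]
Let $g(v)=\min(1,v/r(t-1))$ and $G(v)=\int_0^vug(u)\,du$, so that $G(v)\ge v^3/3$. Multiply the inequality by $p\,g(D)$ and integrate by parts over $\Omega\cap(y,\infty)$. The boundary term vanishes at $y$, where $D=0$, and is nonnegative at the other end. Moreover $\frac{d}{dx}[p\,k(x-y)]\le-(m-L)\,p\,k(x-y)$. Adding the mirror image of this estimate for $x<y$ yields
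\[
\int_\Omega p\,g(D)\big[k(w_c-y)-k(x-y)\big]dx\ge\frac{m(m-L)}3\int_\Omega p\,D^3\,k(x-y)\,dx .
\]
Choose $m$ so that $m(m-L)/3=C_3+1$. Since $k(x-y)\ge e^{-m}$ on $\Omega$, inequalities (\ref{jensen}) and (\ref{pairs1}) give
\[
\E[\Phi-\Phi'\mid\F_t]\ge\E\Big[e^{-m}q^3-\frac{Cq^2}N\ \Big|\ \F_t\Big]\ge\frac{e^{-m}}2\,\E[q^3\mid\F_t]-\frac{C'}{N^3},
\]
the last step by Young's inequality. Sum over $t<T$ and use $0\le\Phi\le N$. This gives $T^{-1}\sum_{t<T}\E\,q(t)^3\le C(N^{-3}+N/T)$, and the theorem follows.\done

\head{Conjecture:} For independent uniform inputs on a convex body of any dimension, the unmodified PLSOM with $\theta_{\min}=0$ and fixed $\beta$ and $\kappa$ has a long-run error that tends to zero as $N\to\infty$, uniformly in the initial weights.

\end{document}
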